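# The Price of a Precision Constraint in Expanding Decision Tree Leaves

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The optimal expansion problem of Chaubal et al. asks to enlarge a leaf of a decision tree so that it gains as many positive samples as possible, while losing at most a fraction δ of its precision. We ask how much running time this constraint costs. Let the leaf have a fixed number $k\ge2$ of boundaries, and let there be $n$ samples. Optimizing a linear score with no constraint takes about $n^{k/2}$ time by known methods. We solve the constrained problem exactly in $O(n^{\lceil k/2\rceil}\log^2 n)$ time. In fixed dimension $d\ge3$ this is $O(n^d\log^2n)$, where earlier techniques give about $n^{2d-2}$. We also compute the optimal value for *all* δ in $\tilde O(n^{d+3/4})$ expected time.

The rounding in the exponent is unavoidable for dynamic programs that only add and take minima, and that accept arbitrary sample costs. For them, up to logarithmic factors, meeting a recall target is free when $k$ is even and costs a factor $\sqrt n$ when $k$ is odd. This lower bound needs no complexity assumption.

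**CCS CONCEPTS:** • Theory of computation → Computational geometry; • Computing methodologies → Classification and regression trees.

**KEYWORDS:** Decision trees, Precision and recall, Maximum box, Tropical circuits

## 1 INTRODUCTION

A decision tree that detects faults in one network may miss many of them in another. Chaubal, Rzepecki, Nicholson, Piao and Sala [7] repair such a tree by moving the boundaries of its positive leaves outward. Their *optimal expansion problem* takes $n$ labeled points in $\mathbb R^d$, a rectangle $\mathcal R$ containing at least one of them, and a tolerance $\delta\in[0,1]$. It asks for a rectangle $\mathcal R^\star\supseteq\mathcal R$ with the most positive points, subject to $\mathrm{pr}(\mathcal R^\star)\ge(1-\delta)\mathrm{pr}(\mathcal R)$, where pr denotes precision.

They prove the problem NP-hard when $d$ is unbounded, and solve it by heuristics and by integer programming. However, only the finite boundaries of a leaf can move. Their number $k$ is at most $2d$ and at most the depth of the leaf, so it can be small even when $d$ is large. Moreover, the hardness proof takes δ = 0 and a pure leaf, so it says nothing about the cost of trading precision for recall. This suggests three questions for fixed $k$:

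1. Is optimizing under a precision constraint slower than optimizing a linear score?
2. How much more does it cost to see the whole trade-off before choosing δ?
3. Do the answers change if boundaries may also move inward, or if overlapping leaves are expanded together?

Folding the constraint into a linear score does not settle these questions, since it finds only the convex hull of the trade-off.

**Our Contributions:** In Section 3 we give a deterministic algorithm that finds the cheapest expansion with at least $K$ positives, for arbitrary real costs on the samples. Binary search on $K$ then solves the optimal expansion problem. The algorithm applies to any classifier that is a monotone function of $k$ threshold tests. It therefore covers overlapping leaves, forests, and simultaneous expansion and shrinking, the last of which was left open in [7]. In Section 4 we speed up the computation of the whole trade-off for unweighted samples. In Section 5 we show that the algorithm of Section 3 is optimal among (min,+) circuits, up to at most one logarithm. Table 1 collects the exponents.

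**Table 1: Exponent of $n$ for fixed $k\ge2$, ignoring logarithms. Starred entries are tight for (min,+) circuits.**

| Task | $k$ even | $k$ odd |
|---|---|---|
| No constraint (known [4, 13]) | $k/2$ | $k/2$ |
| One target $K$, arbitrary costs | $k/2$ ★ | $(k+1)/2$ ★ |
| All targets $K$, arbitrary costs | $k/2+1$ ★ | $(k+1)/2$ ★ |
| Optimal expansion, one δ | $k/2$ | $(k+1)/2$ |
| Optimal expansion, all δ | $k/2+3/4$ (randomized) | $(k+1)/2$ |

The results are theoretical, and we report no experiments. Hidden constants depend on $k$, and $\tilde O$ also hides powers of $\log n$.

## 2 PRIOR WORK & LIMITATIONS

The maximum box problem [1, 9] forbids negative points altogether. The maximum-weight box problem [3] optimizes a linear score. With $k$ boundaries, the latter is a weighted depth problem in $\mathbb R^k$, which the methods of Overmars and Yap [13] and Chan [4] solve in $\tilde O(n^{k/2})$ time. Backurs et al. [2] give conditional lower bounds for it. These algorithms partition the search space into regions where the boundaries can be optimized independently. A recall target ties the boundaries together again.

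Maximizing support under a confidence constraint goes back to Fukuda et al. [10], who solve the one-dimensional case in linear time on sorted data. Enumerating the other boundaries gives $O(n^{2d-1})$ time in dimension $d$.

Closest to our work is that of Chan and Har-Peled [5]. They find a minimum-weight *planar* rectangle with a prescribed number of points in near-quadratic time, and relate such problems to (min,+)-convolution. Adapting their algorithm and enumerating the other $2d-4$ boundaries gives about $n^{2d-2}$ time for one δ and $n^{2d-1}$ for all δ. These are the best bounds we can extract from the literature for $d\ge2$. Our divide-and-conquer follows the pattern of [3, 5], and for one δ in the plane it only matches [5]. The new step is Lemma 1, which lets the recursion tabulate half of the boundaries rather than two.

For $d=1$, the whole trade-off is the binary jumbled indexing problem, which is solved by fast monotone (min,+)-convolution [6, 8]. We use [8] as a subroutine. Our lower bound uses the parse-tree method of Jerrum and Snir [11]. See Jukna [12] for (min,+) circuits as a model of dynamic programming.

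## 3 EXACT GEOMETRIC EXPANSION

**Threshold Problem.** Each of $n$ points $x$ has a label $y_x\in\{0,1\}$, a real cost $w_x$, and a monotone function $\varphi_x:\{0,1\}^k\to\{0,1\}$. Each of $k$ tests has a ranking $r_i$, which is a bijection from the points to $\{1,\dots,n\}$, and a set of *admissible* positions in $\{0,\dots,n\}$.

Under a setting $t=(t_1,\dots,t_k)$, point $x$ passes test $i$ if $r_i(x)\le t_i$. It is *accepted* if $\varphi_x$ of its $k$ outcomes is 1. Let $P(t)$ be the number of accepted positives and $W(t)$ the total cost of the accepted points. We want

$$F(K)=\min\{W(t):\ \text{every } t_i \text{ is admissible and } P(t)\ge K\}.$$

To encode a leaf, rank the points in the outward direction of each finite boundary, breaking ties arbitrarily, and let $\varphi_x$ be the AND function. A position is admissible if it is realized by placing the boundary at or beyond its present location. In particular, admissible positions never split ties. We count additions and comparisons of costs as unit operations.

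**Intuition.** We bisect the ranges of half of the tests and keep a table for the other half. Once the bisected ranges have length $m$, they affect only $O(m)$ points, and the table needs only the coarse grid defined by those points. The table must also record the number of positives gained so far, which appears to add a dimension. Monotonicity shows that it does not.

**Blocks, Cells and States.** Let $N=O(n)$ be a power of four exceeding $n$, and let positions range over $\{0,\dots,N-1\}$. Split the tests into nonempty sets $I$ (*tabulated*) and $J$ (*bisected*), of sizes $a$ and $b$, and write $t=(u,v)$ accordingly. We compute $F(K)$ for all $K$ in a window $[K_0,K_1]$ of width $\omega=K_1-K_0$.

A *block* $B$ of side $m$ is a product of $b$ dyadic intervals of $m$ positions each. If $m>1$, it has $2^b$ children of side $m/2$. A point is *active* in $B$ if the outcome of one of its $J$-tests varies over $v\in B$. The number $\alpha_B$ of active points is at most $b(m-1)$.

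Let $P_B(u)$ and $W_B(u)$ be the contributions of the inactive points to $P(u,v)$ and $W(u,v)$. They do not depend on $v\in B$, and $P_B$ is nondecreasing in each coordinate of $u$.

Cut each axis $i\in I$ just before $r_i(x)$ for every active $x$, and just before every multiple of $N/m$. This gives a grid of *cells* with $O(m)$ intervals per axis. The $I$-tests of an active point are constant on each cell, and the grid of a child coarsens that of its parent.

Call $u$ *alive* in $B$ if it is admissible and $P_B(u)+\alpha_B\ge K_0$. Its *state* is $(Z,c)$, where $Z$ is its cell and $c=\min\{P_B(u),K_1\}$. The *table* of $B$ lists the states of the alive vectors $u$, each with the least $W_B(u)$ among alive vectors in that state.

**Lemma 1.** *The table of a block of side $m$ has $O(m^{a-1}(m+\omega))$ entries.*

*Proof.* Partition the grid into $O(m^{a-1})$ diagonals, each consisting of the cells with indices $(z_1+s,\dots,z_a+s)$ for $s=0,1,\dots$. Every vector in a later cell of a diagonal dominates every vector in an earlier one. So if two states lie on one diagonal and $s<s'$, their counts satisfy $c\le c'$. It follows that distinct states on a diagonal have distinct values of $s+c$. Since $s=O(m)$ and $K_0-\alpha_B\le c\le K_1$, there are $O(m+\omega)$ such values. □

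**Algorithm 1** Descend($B$, Table)

```
1: if B is a single vector v then report (v, Table) and return
2: for each child B' of B do
3:     D ← points active in B but not in B'
4:     for each cell Z of B do
5:         π(Z), γ(Z) ← number of positives and total cost
                        of the points of D accepted on Z × B'
6:     Table' ← empty
7:     for each entry (Z, c, value) of Table do
8:         Z' ← cell of B' containing Z;  c' ← min(c + π(Z), K1)
9:         if c' + α(B') ≥ K0 then
10:            Table'[Z', c'] ← min(Table'[Z', c'], value + γ(Z))
11:    Descend(B', Table')
```

At the root block every point is active and every cell is a single vector. So the initial table has count 0 and value 0 for every alive $u$.

**Lemma 2.** *Algorithm 1 computes the table of every block. The total work at blocks of side $m$ is*

$$O\big((N/m)^b\,m^{a-1}(m+\omega)\big).\tag{1}$$

*Proof.* A point of $D$ has constant $I$-tests on $Z$ and constant $J$-tests on $B'$. So line 5 is well defined, and for $u\in Z$,

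$$P_{B'}(u)=P_B(u)+\pi(Z),\qquad W_{B'}(u)=W_B(u)+\gamma(Z).$$

Since $\pi(Z)\le\alpha_B-\alpha_{B'}$, a vector alive in $B'$ is alive in $B$. Since $\pi(Z)\ge0$, line 8 gives the new state of every vector with old state $(Z,c)$. Since $K_1\ge K_0$, line 9 decides correctly whether these vectors remain alive. Correctness follows by induction.

To carry out line 5, fix an outcome $\sigma\in\{0,1\}^I$, and take the points of $D$ that are accepted on $B'$ when their $I$-outcome is σ. The cells on which such a point has outcome σ form an orthant of the grid, whose orientation depends only on σ. Deposit the label and cost of the point at the apex of its orthant, and take prefix sums along each axis in the appropriate direction. Summing over σ gives all $\pi(Z)$ and $\gamma(Z)$ with $O(m^a)$ additions.

Sorted lists of the active points are inherited from the parent. Entries with equal keys on line 10 are grouped by radix sort, using $O(m^a)$ buckets for cells and $O(m+\omega)$ for counts. By Lemma 1, each of the $(N/m)^b$ blocks takes $O(m^{a-1}(m+\omega))$ time. □

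**Theorem 3.** *For fixed $k\ge2$, the threshold problem can be solved deterministically within the following times.*

| | $k$ even | $k$ odd |
|---|---|---|
| One value $F(K)$ | $O(n^{k/2}\log n)$ | $O(n^{(k+1)/2})$ |
| All values $F(K)$ | $O(n^{k/2+1})$ | $O(n^{(k+1)/2}\log n)$ |

*Proof.* A block $\{v\}$ has no active points and one cell. For each $c\in[K_0,K_1]$, its table gives the least $W(u,v)$ over admissible $u$ with $\min\{P(u,v),K_1\}=c$. Minimizing over admissible $v$, and then over $c\ge K$, gives $F(K)$. Storing a minimizer with each entry recovers a setting.

For one value, take $\omega=0$, $a=\lfloor k/2\rfloor$ and $b=\lceil k/2\rceil$. Then (1) is $O(N^bm^{a-b})$. For all values, take the window $[0,n]$, $a=\lceil k/2\rceil$ and $b=\lfloor k/2\rfloor$. Then (1) is $O(N^{b+1}m^{a-b-1})$. Sum over $m=1,2,4,\dots,N$. The exponent of $m$ is either 0, which gives a logarithm, or −1, which gives a geometric series. □

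**Corollary 4.** *For a rectangle with a fixed number $k\ge2$ of finite boundaries, the optimal expansion problem can be solved in $O(n^{\lceil k/2\rceil}\log^2n)$ time. In fixed dimension $d$, this is $O(n^d\log^2n)$.*

*Proof.* Put $p=(1-\delta)\mathrm{pr}(\mathcal R)$ and $w_x=p-y_x$. An expansion has precision at least $p$ exactly when $W(t)\le0$. The optimum is therefore the largest $K$ with $F(K)\le0$. As $F$ is nondecreasing, binary search finds it. □

We remark that other problems need only a different encoding.

- To allow shrinking as well as expansion, admit every position that does not split a tie.
- To expand several leaves, or a voting forest, under one overall precision constraint, let $\varphi_x$ be the resulting monotone classifier. Here $k$ counts all movable boundaries.
- To find a minimum-weight box in $\mathbb R^d$ with *exactly* $K\ge1$ points, label every point 1, use the window $[K,K+1]$, and read the entries with count $K$. This takes $O(n^d\log n)$ time and extends the planar result of [5] to every fixed dimension.

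Conversely, optimal expansion is no easier than the unconstrained problem with weights ±1. Suppose we are given such points in $(1,\infty)^k$ and an integer $\tau\ge1$. Label the points of weight +1 positive and the others negative. Add one positive at the origin and $\tau+1$ negatives at $(1,\dots,1)$. With $\mathcal R=(-\infty,0]^k$ and $\delta=1/2$, the optimum exceeds 1 exactly when some orthant $\{x\le t\}$ has weight at least τ in the given set.

## 4 THE WHOLE TRADE-OFF

Set $w_x=1-y_x$, so that $F(K)$ is the least number of false positives needed for $K$ true positives. For any δ, the optimal value is the largest $K$ with $F(K)$ finite and $pF(K)\le(1-p)K$. For odd $k$, Theorem 3 thus gives the optimal values for all δ with the same exponent as for one. For even $k$ it loses a factor $n$, which we now reduce.

We use the following theorem of Chi, Duan, Xie and Zhang [8]. Given two nondecreasing sequences $f,g$ of $m$ nonnegative integers of size $O(m)$, all values $\min_{c_1+c_2=c}(f(c_1)+g(c_2))$ can be computed in $\tilde O(m^{3/2})$ expected time.

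**Theorem 5.** *For fixed even $k\ge2$ and costs in $\{0,1\}$, all values $F(K)$ can be computed in $\tilde O(n^{k/2+3/4})$ expected time. Hence, in fixed dimension $d$, the optimal expansion values for all δ can be computed in $\tilde O(n^{d+3/4})$ expected time.*

*Proof.* Let $k=2h$ and $m=\sqrt N$. Run Algorithm 1 with $a=b=h$ and window $[0,n]$, stopping at blocks of side $m$. By (1), this takes $O(N^{h+1/2})$ time. There are $O(N^h)$ pairs $(B,Z)$ of a block and one of its cells. On $Z\times B$, the contribution of the inactive points depends only on $u$, and that of the active points depends only on $v$. Skip pairs that contain no admissible setting.

Let $f_{B,Z}(c)$ be the least inactive cost over admissible $u\in Z$ with inactive count at least $c$. It can be read from the table of $B$. Define $g_{B,Z}(c)$ in the same way for the active points and admissible $v\in B$. In each case, let $c$ run from the smallest attained count to the largest.

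To compute $g_{B,Z}$ for all $Z$ at once, form a new instance from the $O(m)$ active points of $B$, re-ranked among themselves. Admit every $I$-position, and those $J$-positions induced by admissible positions in $B$. Run Algorithm 1 on this instance with the full window, now bisecting $I$ and tabulating $J$. Each cell $Z$ induces a single vector of $I$-positions, and the table reported for that vector gives $g_{B,Z}$. This takes $O(m^{h+1})$ time per block, and $O(N^{h+1/2})$ in total.

Every side of $Z$ and of $B$ has at most $m$ positions. So at most $hm$ points change status as $u$ ranges over $Z$, or as $v$ ranges over $B$. After subtracting offsets from indices and values, $f_{B,Z}$ and $g_{B,Z}$ are nondecreasing integer sequences with length and entries $O(m)$. Pad them to equal length with a sufficiently large value of size $O(m)$. Convolve them in $\tilde O(m^{3/2})=\tilde O(N^{3/4})$ expected time, discard the entries that use padding, and restore the offsets.

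The entry at index $c$ is the cost of an admissible setting with at least $c$ positives. Conversely, for every admissible $t\in Z\times B$, the entry at index $P(t)$ is at most $W(t)$. So $F(K)$ is the minimum of all entries with index at least $K$, over all pairs $(B,Z)$. The last statement follows from $k\le2d$, using Theorem 3 when $k$ is odd. □

## 5 LOWER BOUNDS FOR DYNAMIC PROGRAMMING

Fix the locations and labels of the points. A *(min,+) circuit* has the costs $w_x$ and the constant 0 as inputs, and gates that take the minimum or the sum of two earlier values. Its wiring may depend arbitrarily on the locations, labels and targets. The states in Algorithm 1 do not depend on the costs, so the bounds of Theorem 3 are also bounds on circuit size.

**Theorem 6.** *Fix $k\ge2$ distinct boundary directions. For arbitrarily large $n$, there are a rectangle with these boundaries and $n$ labeled points for which every (min,+) circuit that is correct for all real costs needs*

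1. *$\Omega(n^{\lceil k/2\rceil})$ gates to compute $F(K)$ for a suitable $K$, and*
2. *$\Omega(n^{\lfloor k/2\rfloor+1})$ gates to compute all finite values $F(K)$.*

*If the boundaries lie on $k$ different features, the same bounds hold for circuits that need only be correct when positives cost 0 and negatives have nonnegative costs.*

*Proof.* We call the two correctness assumptions the *real case* and the *nonnegative case*.

*The instance.* Let $e_1,\dots,e_k$ be the outward unit normals, and let $\mathcal R=\{x:\langle x,e_i\rangle\le1/2\text{ for all }i\}$. Place a positive at the origin, which we omit from all counts. Let $M$ be a power of two. For each $i$ and each $s\in\{1,\dots,M\}$, place a positive and a negative at $se_i$. We call these negatives *axis points*.

Let $H=\{(s+1,\mathrm{rev}(s)+1):0\le s<M\}$, where rev reverses $\log_2M$ bits. This is the classical van der Corput set. For each pair $i<j$ on different features and each $(s,s')\in H$, place a negative at $se_i+s'e_j$. In total, $n=\Theta(M)$.

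The set $H$ meets every product of two integer intervals in $\{1,\dots,M\}$ that has at least $16M$ elements. Indeed, after subtracting 1, each interval contains a dyadic interval of at least a quarter of its length. The two dyadic intervals prescribe leading and trailing bits of $s$, at most $\log_2M$ bits in all.

Expansions correspond to vectors $t\in\{0,\dots,M\}^k$. Expansion $t$ contains $|t|=\sum_it_i$ positives. Let $\chi(t)$ be the indicator vector of the negatives it contains, and set the costs of the positives to 0.

*Parse trees.* A parse tree of an output unfolds the circuit from that output, keeping both inputs of each sum gate and one input of each minimum gate. It *produces* the vector $q$ that counts how often each cost occurs among its leaves. The output equals the minimum of $\langle w,q\rangle$ over the produced vectors. For the output $F(K)$ we need three facts.

(a) *Every produced $q$ satisfies $q\ge\chi(s)$ for some $s$ with $|s|\ge K$.* To see this, take cost 0 on the support of $q$ and 1 elsewhere, so that $F(K)=0$.

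(b) *If $|t|=K$, then $\chi(t)$ is produced.* Take cost 1 on the support of $\chi(t)$ and $n+1$ elsewhere. Some produced $q$ costs at most as much as $\chi(t)$, so its support lies in that of $\chi(t)$. The vector $s$ from (a) then satisfies $s\le t$. Hence $s=t$ and $q=\chi(t)$.

(c) *In the real case, every produced vector equals some $\chi(s)$.* The produced vectors and the vectors $\chi(s)$ with $|s|\ge K$ have the same minimum in every direction, and so the same convex hull. The only integer points in the convex hull of 0/1 vectors are those vectors.

*Assigning expansions to gates.* For part 1, put $\ell=k$ and $K=M$, and consider all $t\in\{1,\dots,M\}^k$ with $|t|=M$. For part 2, put $\ell=k+1$ and consider all $t\in\{1,\dots,M\}^k$. Either way there are $\Omega(M^{\ell-1})$ vectors.

For each $t$, fix a parse tree of the output $F(|t|)$ that produces $\chi(t)$. Mark its $k$ leaves for the axis points $t_ie_i$. Starting at the root, descend as long as some child has more than $\ell/2$ marked leaves. Since $k>\ell/2\ge1$, we stop at a sum gate with more than $\ell/2$ marked leaves below it.

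Let $S_1$ and $S_2$ be the indices marked in its two subtrees, and let $S_3$ be the remaining indices. Then

$$1\le|S_1|,|S_2|\le\ell/2<|S_1|+|S_2|.\tag{2}$$

Put two vectors in the same *class* if they have the same gate and the same partition. There are at most $3^k$ classes per gate. We show that each class has $O(M^E)$ members, where $E=\lfloor\ell/2\rfloor-1$. This gives $\Omega(M^{\ell-1-E})=\Omega(M^{\lceil\ell/2\rceil})$ gates, which proves both parts.

*Exchanging subtrees.* Take $t,t'$ in one class, put $\Delta=t-t'$, and let $S\in\{S_1,S_2\}$. Exchange the two subtrees corresponding to $S$. The results are parse trees for $F(|t|)$ and $F(|t'|)$, and they produce vectors $q,q'$ with

$$q+q'=\chi(t)+\chi(t').$$

By (a), $q\ge\chi(s)$ and $q'\ge\chi(s')$, where $|s|\ge|t|$ and $|s'|\ge|t'|$. Counting axis points forces $|s|=|t|$ and $|s'|=|t'|$. It also forces $q,q'$ to agree with $\chi(s),\chi(s')$ on all axis points. Hence $\{s_i,s_i'\}=\{t_i,t_i'\}$ for every $i$.

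If $t_i\ne t_i'$, the axis point $\max\{t_i,t_i'\}e_i$ occurs exactly once in the two trees, as a marked leaf. It changes trees exactly when $i\in S$. So $s$ agrees with $t'$ on $S$ and with $t$ elsewhere, and $s'$ does the opposite. From $|s|=|t|$ we get

$$\sum_{i\in S}\Delta_i=0.\tag{3}$$

Now let $i\in S$ and $j\notin S$ lie on different features, and suppose $|\Delta_i\Delta_j|\ge16M$. Then some negative from $H$ has its $i$-th coordinate in $(\min\{t_i,t_i'\},\max\{t_i,t_i'\}]$, and likewise for $j$. Among $t,t',s,s'$, it lies in just the expansion that takes the larger value in both coordinates.

If $\Delta_i\Delta_j<0$, that expansion is $s$ or $s'$, which contradicts $\chi(s)+\chi(s')\le\chi(t)+\chi(t')$. In the real case, (c) makes this inequality an equality, so $\Delta_i\Delta_j>0$ is also impossible. Thus

$$|\Delta_i\Delta_j|<16M\quad\text{if }\Delta_i\Delta_j<0,\text{ and always in the real case.}\tag{4}$$

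*Bounding spreads.* The *spread* of a coordinate is the difference between its largest and smallest values in the class. By (3), the coordinate sums over $S_1$ and $S_2$ are constant on the class. In part 1, so is the sum over $S_3$.

From each of $S_1$ and $S_2$, delete one coordinate of largest spread. In part 1, do the same for $S_3$ if it is nonempty. Let $\nu_r$ be the number of coordinates left in $S_r$, and let $D_r$ be one plus their largest spread, with $D_r=1$ if none is left. The remaining coordinates determine $t$, so the class has at most $D_1^{\nu_1}D_2^{\nu_2}D_3^{\nu_3}$ members. We claim that

$$D_rD_{r'}=O(M)\qquad(r<r').\tag{5}$$

We use a simple observation. If two pseudometrics $\rho,\rho'$ on a finite set have diameters $L,L'$, then some pair has $\rho\rho'\ge LL'/6$. To see it, take a pair at ρ-distance $L$. If its $\rho'$-distance is at least $L'/3$, we are done. Otherwise some point is at $\rho'$-distance at least $L'/3$ from both members, and it is at ρ-distance at least $L/2$ from one of them.

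Claim (5) is trivial if $\nu_r=0$ or $\nu_{r'}=0$. Otherwise, choose $j\in S_{r'}$ with spread $D_{r'}-1$, and note that $r\le2$.

- In the real case, $S_r$ has two coordinates with spread at least $D_r-1$. One of them, $i$, is on a different feature from $j$. By (4), $|\Delta_i||\Delta_j|<16M$ for every pair in the class.
- In the nonnegative case, let $\|\Delta\|=\max_{i\in S_r}|\Delta_i|$. By (3), if $\|\Delta\|>0$, then Δ has entries of both signs on $S_r$ with magnitude at least $\|\Delta\|/k$. By (4), $\|\Delta\|\,|\Delta_j|<16kM$ for every pair in the class.

In both cases the observation gives (5).

*Counting.* By (2), each $\nu_r\le E$. Also $\nu_1+\nu_2+\nu_3=\ell-3$, unless $S_3$ is empty in part 1. In that case $\ell$ is even and the sum is $\ell-2$. So the sum is always at most $2E$.

Let $D$ be the largest $D_r$, and let ν be its exponent. If $D\le\sqrt M$, the class has at most $M^E$ members. Otherwise, by (5), the other two are at most some $D'\ge1$ with $D'=O(M/D)=O(\sqrt M)$. The class then has at most

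$$D^{\nu}(D')^{2E-\nu}=(DD')^{\nu}(D')^{2(E-\nu)}=O(M^E)$$

members. □

To attribute the extra $\sqrt n$ for odd $k$ to the constraint, we check that the unconstrained bound of Overmars and Yap [13] is attained within the same model. The partition below is adapted from theirs.

**Proposition 7.** *For fixed $k\ge2$, the value $F(0)$ has a (min,+) circuit of size $O(n^{k/2}\log n)$.*

*Proof.* For even $k$, use Theorem 3. Otherwise let $k=2h+1$ and $m=\sqrt N$, and split the first $2h$ tests into halves $I$ and $J$. All runs below use $K_0=K_1=0$.

Run Algorithm 1, bisecting $J\cup\{k\}$, down to blocks $B\times L$ of side $m$, where $L$ is the interval for test $k$. By (1), this takes $O(N^{h+1/2})$ gates. Let $X_L$ be the set of fewer than $m$ points whose test $k$ varies on $L$. For fixed $L$, cut the $J$-axes before the ranks of $X_L$. This refines the blocks $B$ into $O(m^h)$ pieces $B'$ in total.

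For a cell $Z$ of $B\times L$, the cost on $Z\times B'\times L$ is a sum of three terms, which can be minimized separately.

- The inactive points depend only on $u$. Their minimum is already in the table.
- The points of $X_L$ depend only on $t_k$. One run on $X_L$, bisecting $I\cup J$ and restricting $t_k$ to $L$, gives all their minima with $O(m^{2h})$ gates per $L$.
- The other active points depend only on $v$. One run on them, with test $k$ fixed, bisecting $I$ and restricting $v$ to $B'$, gives all their minima with $O(m^h\log m)$ gates per pair $(B',L)$.

There are $m$ intervals $L$, $O(m^{h+1})$ pairs $(B',L)$, and $O(m^{2h+1})$ triples $(Z,B',L)$. The total is $O(m^{2h+1}\log m)=O(n^{k/2}\log n)$. □

We remark that Theorem 6 concerns circuits that accept arbitrary costs. It is not a lower bound for all algorithms on unweighted samples. Indeed, Theorem 5 beats part 2 for even $k$ by leaving the model.

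## 6 CONCLUSION

For a fixed even number $k$ of boundaries, a leaf can be expanded optimally under a precision constraint in $\tilde O(n^{k/2})$ time, the classical bound for a linear score. For odd $k$, a recall target costs (min,+) circuits a further factor $\sqrt n$, up to logarithms, and that factor already pays for the entire precision–recall trade-off.

Three questions remain open. We do not know whether unweighted samples allow $\tilde O(n^{k/2})$ time for one δ when $k$ is odd, or whether the exponent $d+3/4$ for all δ can be lowered to $d+1/2$. Finally, our algorithm for one δ uses $O(n^{\lfloor k/2\rfloor})$ space, and it would be useful to reach the same running time with near-linear space.
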